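\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{One Feasible Set Suffices for Non-Stationary Contextual Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Rezaeimoghadam showed that, when a hidden linear valuation in
$d$ dimensions drifts by at most $V$ over $T$ rounds, a deterministic
seller can achieve dynamic regret $O((d^2+d^{3/2}\sqrt{TV})\log^2T)$,
and that $\Omega(\sqrt{TV}+\log\log T)$ is unavoidable. We give a short,
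self-contained proof of these bounds using a simpler algorithm.
A change of variables merges their hierarchy of feasible sets and
ellipsoids into one convex set in $\R^{d+1}$. This set always contains
a fixed ball, and every costly round removes a quarter of its volume.
The algorithm has one pricing rule and restarts on a fixed schedule.
Its regret is $O(d\log T+d\sqrt{TV\log T})$, which improves the
dependence on both $d$ and $\log T$.
\end{abstract}

\section{Introduction}

A seller who learns from purchases and rejections can regard each
observation as a linear constraint on the buyers' preferences. If those
preferences drift, old constraints hold only approximately, and the
seller does not know how much to relax them. Too little relaxation
excludes the truth, while too much gives away revenue.

\citet{FR26} study this problem with $T$ buyers whose values are linear
in a $d$-dimensional context. The hidden coefficients have total
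variation at most a known budget $V$, and revenue is compared with the
sum of all values. Their main result (Theorem~4.2) is a deterministic
algorithm with regret
\begin{equation}\label{eq:FR}
 O\bigl((d^2+d^{3/2}\sqrt{TV})\log^2T\bigr)
 \qquad\text{for every }V\in[0,T],
\end{equation}
together with a lower bound of $\Omega(\sqrt{TV}+\log\log T)$ for
deterministic algorithms. Their algorithm runs $O(\log T)$ relaxation
scales in parallel, each with a feasible set and an ellipsoid. It
switches between exploration and exploitation and has two restart
rules. Its analysis imports the exploration count of \citet{CLP20}.
We ask:
\begin{quote}
\emph{Can a single feasible set handle every amount of relaxation at once?}
\end{quote}

\subsection{Our Results and Techniques}

It can. We obtain regret $O(d\log T+d\sqrt{TV\log T})$ with a
deterministic algorithm, in the same model and for all $d$, $T$ and $V$
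(Theorem~\ref{thm:main}). The whole upper-bound proof is in
Section~\ref{sec:main} and relies on no earlier result.
Section~\ref{sec:lower} proves the lower bound.

The idea is to divide by the unknown relaxation. A purchase at price
$p$ in context $u$, relaxed by $\lambda>0$, says that
\[
 \ip{\theta}{u}\ge p-\lambda,
 \qquad\text{or equivalently}\qquad
 \Bigl\langle \frac{(\theta,1)}{\lambda},\,(u,-p)\Bigr\rangle\ge-1.
\]
As a constraint on $w=(\theta,1)/\lambda$, this does not mention
$\lambda$, so one convex set records the feedback at all scales.
Every short vector $w$ satisfies the constraint, so the volume of this
set is bounded below. We price so that a rejection halves the volume,
and we show that a purchase far below the buyer's value also reduces
it by a constant factor. The two kinds of loss are therefore counted
together. We need no scale selection, width test, exploitation price
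or inconsistency restart.

The simplification comes from changing the algorithm. Two appendices,
neither used in the main proof, complete the comparison with
\citet{FR26}. Our rule evaluates volumes, so
Appendix~\ref{app:ellipsoid} gives a closed-form version that takes
$O(d^2)$ operations per round and still improves on~\eqref{eq:FR}.
Their theorem is phrased for their particular algorithm, so
Appendix~\ref{app:multiscale} also verifies~\eqref{eq:FR} for that
algorithm, largely by their argument.

\subsection{Further Related Work}

\xhdr{Stationary contextual pricing and geometric search.}
\citet{CLP20} relax the feedback constraints by a known margin.
The closest antecedent of our pricing rule is due to
\citet[Section~2]{LLS21}. They post a volume quantile of an inflated
feasible set minus a margin, and use the fact that a thin slab holds
little of a wide convex body. Their margin is selected from a list of
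scales by a width test. Lemma~\ref{lem:progress} is an estimate of the
same kind, proved by the contraction argument familiar from the
center-of-gravity method \citep[Section~2.1]{Bubeck15}.

\xhdr{Homogeneous coordinates.}
Cutting-plane methods in a projective space appear in \citet{NV99},
and rescaling a margin to one is customary in linear classification.
In corruption-robust pricing, \citet{CS26} write a prediction error as
the inner product of $(\theta,1)$ with an augmented context, in order
to set the probability of a random check. What we add is the use of
$(\theta,1)/\lambda$ to remove the unknown relaxation from the algorithm.

\xhdr{Moving values and restart methods.}
Periodic restarting under a variation budget follows \citet{BGZ14},
and we charge batch diameters to the budget as \citet{FR26} do.
The $\sqrt{TV}$ lower bound adapts the block construction of
\citet[Theorem~4.2]{PSTW21}. The $\log\log T$ lower bound, and the idea
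of counting rejections to prove it, are due to \citet{KL03}.

\section{Preliminaries}

\xhdr{Environment.}
Let $d\ge1$ and $T\ge2$. Buyer $t\in[T]$ has a context
$u_t\in\R^d_{\ge0}$ with $\norm{u_t}=1$ and a hidden feature vector
$\theta_t\in\R^d_{\ge0}$ with $\norm{\theta_t}\le1$. Norms are Euclidean.
Her value is $v_t=\ip{\theta_t}{u_t}\in[0,1]$. The seller sees $u_t$,
chooses a price $p_t\in[0,1]$, and learns only $y_t$, which is $+1$ if
$v_t\ge p_t$ (a purchase) and $-1$ otherwise (a rejection).

\xhdr{Dynamic regret minimization.}
The regret of round $t$ is $v_t-p_t$ after a purchase and $v_t$ after a
rejection, so it lies in $[0,1]$. The dynamic regret is the sum over
all rounds.

\xhdr{Non-stationarity upper bound.}
The seller knows $T$ and a budget $V\in[0,T]$. An instance is
\emph{admissible} if $\sum_{t<T}\norm{\theta_{t+1}-\theta_t}\le V$.
When $[T]$ is split into intervals $B_1,\dots,B_m$, called
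\emph{batches}, we write
$\Delta_i=\max_{s,t\in B_i}\norm{\theta_s-\theta_t}$. The triangle
inequality gives $\sum_i\Delta_i\le V$. For $V=0$, we read a positive
number divided by $V$ as $+\infty$.

\section{Warm-Up: The Lower Bound for Identical Contexts}
\label{sec:lower}

Taking $u_t=e_1$ and $\theta_t=v_te_1$ embeds any sequence of values in
any dimension. \citet{FR26} obtain the following bound from the two
works just cited. We include direct proofs.

\begin{proposition}\label{prop:lower}
For every deterministic algorithm, some admissible instance has dynamic
regret at least $\frac18\max\{\sqrt{TV},\,\log_2\log_2T\}$.
\end{proposition}

\begin{proof}
\emph{Moving values.}
Let $k=\min\{T,\lceil\sqrt{T/V}\rceil\}$. We fix the values on
$m=\lfloor T/k\rfloor$ successive blocks of $k$ rounds, and repeat the
last value in any remaining rounds. Given the earlier blocks, simulate
the next block with value $1/2$. If some price exceeds $1/2$, use this
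value, so that a sale is lost. Otherwise use $1/2+1/(2k)$, which
produces the same prices. Either way, the block has regret at least
$1/2$. The variation is zero if $k=T$, and is otherwise at most
$T/(2k^2)\le V$. Since $k\le2\sqrt{T/V}$, the regret is at least
$m/2\ge T/(4k)\ge\sqrt{TV}/8$.

\emph{Constant values.}
Let $R^*$ be the supremum of the regret over constant values in
$[1/2,1]$. A single block of length $T$ shows that $R^*\ge1/2$, so
$R=\lceil R^*\rceil\le2R^*$. A \emph{$t$-cell} is the interval of values
in $[1/2,1]$ that produce a given feedback sequence in the first $t$
rounds. If $v'<v$ share a $t$-cell, then under $v$ each of these rounds
earns at most $v'$. Hence a $t$-cell has length at most $R/t$.

Put $s_0=4R$ and $s_{j+1}=2s_j^2$, and suppose that $T\ge s_{2R}$.
We claim that for $j=0,\dots,2R+1$, some cell with $j$ rejections has
length at least $2R/s_j$. For $j=0$, take the $0$-cell $[1/2,1]$. Given
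such a $t$-cell for $j\le2R$, the length bound forces $t<s_j$. Its
values with no rejection in rounds $t+1,\dots,s_j$ lie in one
$s_j$-cell, of length at most $R/s_j$. Group the other values by the
round of their next rejection. This gives at most $s_j$ cells with
$j+1$ rejections, and one has length at least $R/s_j^2=2R/s_{j+1}$.

But $2R+1$ rejections cost more than $R$, a contradiction. Therefore
$T<s_{2R}=\frac12(8R)^{4^R}\le2^{16^R}$, and
$\log_2\log_2T<4R\le8R^*$.
\end{proof}

\section{Optimal Dynamic Pricing using One Feasible Set}
\label{sec:main}

\xhdr{Algorithm overview.}
Let $n=d+1$ and $L=\ln(4T)$. The algorithm maintains a convex set
$K_t\subseteq\R^n$, which it resets to a ball every $a$ rounds.
For a price $p$, define
\[
 g_t(p)=\frac{\vol\{w\in K_t:\ip{w}{(u_t,-p)}\ge1\}}{\vol K_t}.
\]
This is the fraction of $K_t$ that a rejection at $p$ would remove.
It is continuous in $p$, because hyperplanes have zero volume and
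$\vol K_t>0$ (Lemma~\ref{lem:contain}). The algorithm posts the highest
price whose rejection would remove at least half of $K_t$.

\begin{algorithm}[ht]
\caption{Pricing with one feasible set}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $a=\min\{T,\lceil\sqrt{TL/V}\rceil\}$. Split $[T]$ into
batches of $a$ rounds, the last possibly shorter.
\FOR{$t=1,\dots,T$}
\STATE If $t$ starts a batch, set $K_t=\{w\in\R^n:\norm{w}\le2a\}$.
\STATE Observe $u_t$. Post the largest $p_t\in[0,1]$ with
$g_t(p_t)\ge1/2$, or $p_t=0$ if there is none.
\STATE Observe $y_t$. With $z_t=(u_t,-p_t)$, set
$K_{t+1}=\{w\in K_t:y_t\ip{w}{z_t}\ge-1\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\xhdr{Regret guarantee and its analysis.}

\begin{theorem}\label{thm:main}
For every $d\ge1$, $T\ge2$ and $V\in[0,T]$, the dynamic regret of
Algorithm~\ref{alg:main} on every admissible instance is at most
\[
 7nL+19n\sqrt{TVL}=O\bigl(d\log T+d\sqrt{TV\log T}\bigr).
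\]
In particular, it satisfies~\eqref{eq:FR}. Conversely, every
deterministic algorithm has dynamic regret
$\Omega(\sqrt{TV}+\log\log T)$ on some admissible instance.
\end{theorem}

Fix a batch $B_i$. At its last round, $K_{t+1}$ denotes the set before
the reset. Let $\theta$ be the first feature vector of the batch, and
define, for the analysis only,
\[
 \lambda=\Delta_i+1/a,\qquad w^*=(\theta,1)/\lambda.
\]
Since $|\ip{\theta}{u_t}-v_t|\le\lambda$ throughout the batch,
\begin{equation}\label{eq:approx}
 \Bigl|\ip{w^*}{z_t}-\frac{v_t-p_t}{\lambda}\Bigr|\le1
 \qquad(t\in B_i).
\end{equation}

\begin{lemma}[Containment]\label{lem:contain}
Whatever prices in $[0,1]$ are posted, every feasible set of the batch
contains $w^*$ and the ball $\{w:\norm{w}\le1/2\}$.
\end{lemma}

\begin{proof}
Both lie in the initial ball, as $\norm{w^*}\le\sqrt2\,a$.
The point $w^*$ survives each update by~\eqref{eq:approx} and
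$y_t(v_t-p_t)\ge0$. The small ball survives because
$\norm{z_t}\le\sqrt2$.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
If round $t\in B_i$ has regret greater than $6n\lambda$, then
$\vol K_{t+1}\le\frac34\vol K_t$.
\end{lemma}

\begin{proof}
If the buyer rejects, then $p_t>0$. Thus $g_t(p_t)\ge1/2$, and at least
half of the volume is removed.

If the buyer purchases, then $v_t-p_t>6n\lambda$. In particular
$p_t<1$, and $g_t<1/2$ on $(p_t,1]$, so $g_t(p_t)\le1/2$ by continuity.
Also, $\ip{w^*}{z_t}\ge6n-1$ by~\eqref{eq:approx}.
Put $\varepsilon=1/(3n)$ and contract $K_{t+1}$ toward $w^*$.
For $w\in K_{t+1}$, the point $w'=(1-\varepsilon)w+\varepsilon w^*$
lies in $K_t$ by convexity, and
\[
 \ip{w'}{z_t}\ge-(1-\varepsilon)+\varepsilon(6n-1)=1.
\]
The contracted copy therefore lies in the part of $K_t$ measured by
$g_t(p_t)$. Hence
\[
 \tfrac23\vol K_{t+1}\le(1-\varepsilon)^n\vol K_{t+1}
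 \le g_t(p_t)\vol K_t\le\tfrac12\vol K_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $N$ rounds of $B_i$ have regret greater than $6n\lambda$.
The volume never increases within a batch, so the two lemmas give
$(1/2)^n\le(3/4)^N(2a)^n$. Thus $N\le n\ln(4a)/\ln(4/3)\le4nL$.
As $L>2$, the regret of the batch is at most
\[
 N+6n\lambda a\le4nL+6n+6na\Delta_i\le7nL+6na\Delta_i.
\]
There are $\lceil T/a\rceil\le1+\sqrt{TV/L}$ batches, and
$a\sum_i\Delta_i\le aV\le2\sqrt{TVL}$. Summing gives the upper bound.
The lower bound is Proposition~\ref{prop:lower}.
\end{proof}

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{A Closed-Form Variant}
\label{app:ellipsoid}

On an ellipsoid, our pricing rule depends only on the center.
Write $E(c,A)=\{x:(x-c)^\top A^{-1}(x-c)\le1\}$.
The following fact is standard; see \citet{BGT81}.

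\begin{lemma}[Shallow cut]\label{lem:cut}
Let $E=E(c,A)\subseteq\R^k$ with $k\ge2$, let $z\ne0$, and put
$s=\sqrt{z^\top Az}$. Then $\{x\in E:\ip{x-c}{z}\ge-s/(2k)\}$ lies in an
ellipsoid of volume at most $e^{-1/(16k)}\vol E$, computable with
$O(k^2)$ arithmetic operations and one square root.
\end{lemma}

\begin{proof}
Let $\gamma=1/(2k)\le1/4$. After an affine map, the set is
$\{x:\norm{x}\le1,\ x_1\ge-\gamma\}$. Its points satisfy
$\norm{x}^2+\gamma(x_1-1)(x_1+\gamma)\le1$, that is,
\[
 (1+\gamma)(x_1-b)^2+\sum_{j\ge2}x_j^2\le\rho,\qquad
 b=\frac{\gamma(1-\gamma)}{2(1+\gamma)},\quad
 \rho=1+\gamma^2+(1+\gamma)b^2\le1+\tfrac54\gamma^2.
\]
Twice the logarithm of the volume ratio is
$k\ln\rho-\ln(1+\gamma)\le\frac58\gamma-\gamma+\frac12\gamma^2\le-\gamma/4$.
In the original coordinates, this ellipsoid is
$E\bigl(c+bq,\ \rho(A-\frac{\gamma}{1+\gamma}qq^\top)\bigr)$ with $q=Az/s$.
\end{proof}

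The variant uses batches of $a=\min\{T,\lceil\sqrt{nTL/V}\rceil\}$
rounds. It stores only an ellipsoid $E_t=E(c_t,A_t)\subseteq\R^n$, reset
in each batch to $\{w:\norm{w}\le2a\}$. It posts the largest
$p_t\in[0,1]$ with $\ip{c_t}{(u_t,-p_t)}\ge1$, or $0$ if there is none.
Let $s_t=\sqrt{z_t^\top A_tz_t}$. After a rejection, or a purchase with
$p_t<1$ and $s_t\ge4n$, it \emph{cuts}: it applies Lemma~\ref{lem:cut}
in direction $y_tz_t$. Otherwise it keeps $E_t$.

\begin{proposition}
This variant has dynamic regret $O(d^2\log T+d^{3/2}\sqrt{TV\log T})$.
\end{proposition}

\begin{proof}
Define $K_t$, $\lambda$ and $w^*$ as in Section~\ref{sec:main}, using the
variant's prices. A rejection has $p_t>0$ and hence
$\ip{c_t}{z_t}\ge1$, while $p_t<1$ implies $\ip{c_t}{z_t}\le1$.
So on a cutting round, every $w\in K_{t+1}$ satisfies
$\ip{w-c_t}{y_tz_t}\ge0$ after a rejection, and
$\ip{w-c_t}{y_tz_t}\ge-2\ge-s_t/(2n)$ after a purchase. By induction,
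$K_t\subseteq E_t$. Lemmas~\ref{lem:contain} and~\ref{lem:cut} then allow
at most $16n^2L$ cuts per batch.

Any other round is a purchase. Either $p_t=1$ and its regret is zero,
or $\ip{w^*}{z_t}\le\ip{c_t}{z_t}+s_t\le1+4n$ and its regret is at most
$(4n+2)\lambda$ by~\eqref{eq:approx}. The total is
$O(\lceil T/a\rceil n^2L+naV)$, and the choice of $a$ gives the claim.
\end{proof}

\section{The Multiscale Algorithm}
\label{app:multiscale}

For completeness, we verify~\eqref{eq:FR} for Algorithm~2 of
\citet{FR26}. The treatment of exploitation and restarts is theirs.
We replace their appeal to \citet{CLP20} with a trace--determinant
comparison of the kind used for linear bandits.

\xhdr{The algorithm.}
Let $d\ge2$, $\delta=\max\{1/T,\sqrt{dV/T}\}$ and
$a=\min\{T,\lceil\sqrt{dT/V}\rceil\}$. The scales are
$\delta,2\delta,4\delta,\dots$, up to the first that is at least
$\sqrt2$. In each batch, scale $\lambda$ starts with the set
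$S^\lambda=S_0=\{x\ge0:\norm{x}\le1\}$ and the unit ball $E^\lambda$.
Every round intersects every $S^\lambda$ with
$\{x:y_t(\ip{x}{u_t}-p_t)\ge-\lambda\}$.

If some scale has $S^\lambda\ne\varnothing$ and $E^\lambda=E(c,A)$ with
$s=\sqrt{u_t^\top Au_t}>2d\lambda$, the algorithm \emph{explores} at the
smallest such scale. It posts $\tilde p=\ip{c}{u_t}$ clipped to $[0,1]$,
and sets $\tilde y=y_t$ if $\tilde p\le1$ and $\tilde y=-1$ otherwise.
It replaces $E^\lambda$ by the minimum-volume ellipsoid containing
$\{x\in E^\lambda:\tilde y\ip{x-c}{u_t}\ge-\lambda\}$. With
$\alpha=-\lambda/s$, this ellipsoid has matrix \citep{BGT81,Todd82}
\[
 A'=\kappa\Bigl(A-\sigma\frac{Au_tu_t^\top A}{s^2}\Bigr),\qquad
 \kappa=\frac{d^2(1-\alpha^2)}{d^2-1},\qquad
 \sigma=\frac{2(1+d\alpha)}{(d+1)(1+\alpha)}.
\]
If there is no such scale, it \emph{exploits}, posting
$\min_{x\in S^\lambda}\ip{x}{u_t}$ for the smallest $\lambda$ with
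$S^\lambda\ne\varnothing$. A batch ends after $a$ rounds or after a
rejected exploitation price.

\begin{proposition}[\citealp{FR26}]
The dynamic regret of this algorithm satisfies~\eqref{eq:FR}.
\end{proposition}

\begin{proof}
\emph{Exploration.}
Since $-1/(2d)<\alpha<0$, we have $\kappa\ge1$ and $0<\sigma\le2/3$.
The identity
$(A')^{-1}=\kappa^{-1}\bigl(A^{-1}+\frac{\sigma}{1-\sigma}u_tu_t^\top/s^2\bigr)$
shows that an update raises $\tr A^{-1}$ by at most $2/s^2\le T^2$.
After $N\le T$ updates at one scale in one batch, Lemma~\ref{lem:cut} and
the AM--GM inequality give $e^{N/(8d)}\le\det A^{-1}\le(1+T^3)^d$.
There are $O(\log T)$ scales, so a batch has $O(d^2\log^2T)$
exploration rounds.

\emph{Exploitation.}
We always have $S^\lambda\subseteq E^\lambda$. Indeed, the two sets are
cut by the same halfspace when $\tilde p\in[0,1]$, and otherwise the
ellipsoid's halfspace contains $S_0$. In batch $i$, let $\lambda_i$ be
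the smallest scale that is at least $\Delta_i$. It exists because
$\Delta_i\le\sqrt2$, and $\lambda_i\le\delta+2\Delta_i$. All feature
vectors of the batch stay in $S^{\lambda_i}$. The sets $S^\lambda$
increase with $\lambda$, so an exploitation price is at least
$\min_{x\in S^{\lambda_i}}\ip{x}{u_t}\ge v_t-4d\lambda_i$.

\emph{Restarts.}
If $\Delta_i\le\delta$, then $\theta_t\in S^\delta$ throughout the batch
and no exploitation price is rejected. The number of batches is thus
$m\le1+T/a+V/\delta=O(1+\sqrt{TV/d})$, and each has at most one rejected
exploitation price. The regret is at most
$O(md^2\log^2T)+4dT\delta+8daV$, which gives~\eqref{eq:FR}.
\end{proof}

\end{document}
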